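# Extrapolating the Wasserstein Discretization Error: Near-Optimal Intrinsic Dimension Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the Wasserstein discretization error of a measure follows a power law $n^{-1/s}$, up to a factor $\kappa$, over a window of support sizes starting at $n_{\min}$. For $2<s\le\bar d$, Genans and Wintenberger (2026) estimate $s$ within a factor $1+\gamma$ using at least $n_{\min}\kappa^{2\bar d/\gamma}$ samples, under further conditions involving the diameter. We show that, once $\bar d$ and $\kappa^{\bar d}$ exceed universal constants, the minimax sample complexity is
$$\frac{M}{\log M},\qquad M=n_{\min}\big(\Theta(1)\,\kappa^{\bar d}\big)^{1/(\gamma+\gamma^2/2)}.$$
This holds up to factors polynomial in $\bar d$ and $\log\kappa$, and an additive term depending only on $\bar d$ and $\kappa$. In particular, the dimension can be recovered from fewer samples than the smallest support size in the window. Our estimator uses no transport solver, works in any Polish metric space, and needs no bound on the diameter. The lower bound applies to all estimators.

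## 1. Introduction

When a measure is replaced by $n$ sample points in an Optimal Transport (OT) problem, the resulting error typically has order $n^{-1/s}$. The exponent $s$ reflects the geometry of the measure at the resolution reached by $n$ points (Dudley, 1969; Weed and Bach, 2019). It determines how large a discretization should be, so one would like to learn it before collecting that many points.

**Dimension from transport.** Block et al. (2022) estimate the dimension of a manifold by comparing empirical Wasserstein distances at sample sizes $n$ and $\eta n$. Genans and Wintenberger (2026) replace the transport problems by averages of nearest-neighbor distances. They also replace the manifold by a hypothesis on the discretization error itself, which must follow a power law up to a factor $\kappa$ on a window $[n_{\min},n_{\max}]$. Their main theorem gives accuracy $1+\gamma$ when $\eta$ exceeds $\kappa^{2s/\gamma}$. To our knowledge it is the best guarantee available in this model.

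**Other notions of dimension.** Minimax results exist for the integer dimension of a smooth manifold (Kim et al., 2019) and for a diffusion-based local dimension on manifolds (Seo et al., 2026). They rely on smoothness that the window model does not provide. Chen et al. (2026) bracket the random quantization error using the distribution of pairwise distances. They obtain lower and upper asymptotic dimensions, which need not coincide.

**Predicting the unseen.** For discrete distributions, $m$ observations predict the number of new symbols in a sample of size of order $m\log m$ (Good and Toulmin, 1956; Valiant and Valiant, 2011; Orlitsky et al., 2016). In a metric space there is an additional obstacle: one rare point can be close to most of the mass. Maurer (2022, Proposition 2.6) uses this to show that the expected missing mass cannot be estimated uniformly over all measures.

**Open questions.** It was not known whether the exponential cost in $s/\gamma$ is necessary, whether one must actually draw $\eta n$ points, or whether the diameter has to enter.

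**Contributions.** We answer these three questions.

- **An extrapolated estimator of the discretization error.** From $O(n/\log n)$ samples we compute a number that lies, up to controlled losses, between the optimal quantization error and the expected empirical Wasserstein error at size $n$ (Proposition 3.1). The multiplicative loss can be made arbitrarily close to one. This matters because it is later raised to the power $s/\gamma$.
- **A dimension estimator with sublinear sample size.** Theorem 4.2 needs only the square root of the earlier scale ratio $\eta$. It uses $O(\eta n/\log(\eta n))$ samples and does not involve the diameter.
- **A minimax lower bound.** Theorem 5.1 shows that both the power of $\kappa$ and the logarithmic saving are optimal.

**Notations.** We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $a_+=a\vee0$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The total mass of a measure $\mu$ is $|\mu|$, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For $\gamma>0$ we set $\bar\gamma=\gamma+\gamma^2/2$, so that $1+2\bar\gamma=(1+\gamma)^2$.

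## 2. Preliminaries

### 2.1 Three Discretization Errors

Let $(\mathcal X,c)$ be a complete separable metric space, for instance $\mathbb R^D$ with $c(x,y)=\|x-y\|$. Let $\rho$ be a probability measure on $\mathcal X$ with a finite first moment. We write $B(x,r)$ for the closed ball and $c(x,S)=\min_{y\in S}c(x,y)$.

Let $S$ be an i.i.d. sample of size $n$ from $\rho$, with empirical measure $\hat\rho_n$, and let $X\sim\rho$ be independent of $S$. Define
$$q_n=\inf_{A\subset\operatorname{Supp}\rho,\ 1\le|A|\le n}\int c(x,A)\,d\rho(x),\qquad v_n=\mathbb E\,c(X,S),\qquad w_n=\mathbb E\,W_1(\rho,\hat\rho_n).$$
The quantization error $q_n$ is defined for every real $n\ge1$. The quantity $v_n$ is the expected transport cost to the optimally reweighted sample, which Genans and Wintenberger estimate by Monte Carlo. We have $q_n\le v_n\le w_n$.

### 2.2 Smoothed Good–Toulmin Coefficients

For $\epsilon\in(0,1)$ and $t\ge1$, let $\Gamma\sim\mathrm{Poi}(\log(1/\epsilon))$ and set
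$$h(j)=(1-t)^j\,\mathbb P(\Gamma\ge j),\qquad j\ge0,$$
with $0^0=1$. These coefficients and the following computation are due to Orlitsky et al. (2016).

**Lemma 2.1.** We have $\sum_j|h(j)|\le\epsilon^{1-t}$. Moreover $|\mathbb E\,h(\mathrm{Poi}(\lambda))-e^{-t\lambda}|\le\epsilon$ for every $\lambda\ge0$.

*Proof.* First, $\sum_j|h(j)|=\mathbb E\sum_{j\le\Gamma}(t-1)^j\le\mathbb E\,t^\Gamma=\epsilon^{1-t}$.

Next let $g(y)=\sum_j\mathbb P(\Gamma\ge j)(-y)^j/j!$. Then $g(0)=1$ and
$$g(y)+g'(y)=\epsilon\,J_0\big(2\sqrt{y\log(1/\epsilon)}\big),$$
where the Bessel function $J_0$ is bounded by one in absolute value. Solving this equation gives $|g(y)-e^{-y}|\le\epsilon$ for $y\ge0$. Finally, $\mathbb E\,h(\mathrm{Poi}(\lambda))=e^{-\lambda}g((t-1)\lambda)$. ∎

## 3. An Extrapolated Estimator of the Wasserstein Discretization Error

### 3.1 Counting in Disjoint Cells

We start from the identity
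$$v_n=\int_0^\infty\mathbb E\big(1-\rho(B(X,r))\big)^n\,dr.$$
By Lemma 2.1, the probability that a ball misses $n$ points can be predicted from its count in a sample of size about $n/t$. However, counts in overlapping balls are dependent, so averaging over test points need not reduce the noise.

We therefore make the balls disjoint. This can push the target above $v_n$. The key observation is that the target stays essentially below $w_n$: the deleted region has small mass, and a transport plan to $\hat\rho_n$ can send only a small expected mass there.

Fix $\epsilon\le1/100$ and $\ell\ge1$. When $n\ge\epsilon^{-6}\ell$, choose $t\ge1$ with $\epsilon^{-6t}\ell\le n$, and put
$$N=\lceil25\,\epsilon^{-2t}\ell\rceil,\qquad m_0=\lceil N/\epsilon^2\rceil.$$
The **extrapolated version** of the estimator proceeds as follows.

1. Draw three independent samples from $\rho$: a pilot sample $S_0$ of size $m_0$, test points $X_1,\dots,X_N$, and a counting sample of size $\mathrm{Poi}(n/t)$.
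2. Set $T_i=c(X_i,S_0)$ and $B_i=\{y:c(X_i,y)<T_i\}$. Set $U_0=\emptyset$ and $U_i=B_1\cup\dots\cup B_i$.
3. Let $Z_i(r)$ be the number of counting points, with multiplicity, in $A_i(r)=B(X_i,r)\cap(B_i\setminus U_{i-1})$.
4. Set $\widehat F(r)=\frac1N\sum_{i=1}^N\mathbf 1\{r<T_i\}\,h(Z_i(r))$.

When $n<\epsilon^{-6}\ell$ we use the **direct version**. There $\widehat F$ is the empirical survival function of $\lceil25\epsilon^{-2}\ell\rceil$ independent copies of $c(X,S)$, each built from $n+1$ fresh points.

In both cases the estimator is
$$\widehat V_n=\int_0^\infty\big(\widehat F(r)-7\epsilon\big)_+\,dr.$$
The integral is a finite sum. The threshold acts on probabilities, so no length scale has to be supplied.

### 3.2 A Distribution-Free Guarantee

**Proposition 3.1.** Let $n,L\ge1$ be integers. Let $\ell\ge1$, $0<\zeta\le1/10$ and $0<\epsilon\le\zeta^3/(12L)$. With probability at least $1-7e^{-\ell}$,
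$$(1-2\zeta)\,q_{(1+2\zeta)n}-v_{Ln}\ \le\ \widehat V_n\ \le\ w_n,$$
and the extrapolated version, if used, draws at most $3n/t$ points.

The proof is in Appendix A. The term $v_{Ln}$ takes the place of a diameter bound: it controls the contribution of rare, distant mass.

## 4. From Extrapolated Errors to the Intrinsic Dimension

### 4.1 Setting: A Power Law on a Window

**Assumption 4.1 (Effective intrinsic dimension).** There are constants $C_1,C_2>0$ with $C_2\le\kappa C_1$ such that, for all integers $n\in[n_{\min},n_{\max}]$,
$$q_n\ge C_1n^{-1/s}\qquad\text{and}\qquad w_n\le C_2n^{-1/s}.$$

Here $\kappa\ge1$, $n_{\min}$ is a positive integer, and $n_{\max}$ may be infinite. This is implied by Assumption 4.1 of Genans and Wintenberger, where $s$ is called $d_{\rm int}$. Their version also asks for a bounded Euclidean support, and for the lower bound to hold with atoms outside the support.

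### 4.2 The Estimator and Its Guarantee

The estimator is given $\kappa$ and an upper bound $\bar d$ on $s$. It does not know $C_1$ or $C_2$. For $\gamma,\xi\in(0,1]$ and $\delta\in(0,1)$, set
$$L=\big\lceil(10\kappa/\xi)^{\bar d}\big\rceil,\qquad\epsilon=\frac{\xi^3}{12000\,L},\qquad\ell=\log\frac{14}{\delta}.$$
For integers $n<\eta n$, we form the two-scale slope of Block et al. (2022) and then recenter it:
$$\hat a=\frac{\log\widehat V_n-\log\widehat V_{\eta n}}{\log\eta},\qquad b=\frac{\log((1+\xi)\kappa)}{\log\eta},\qquad\hat d=\frac1{(1+\gamma)\big[(\hat a-b)\vee\bar d^{-1}\big]}.$$
We put $\hat a=0$ if one of the two estimates vanishes.

**Theorem 4.2.** Let Assumption 4.1 hold with $1\le s\le\bar d$. Suppose that $n\ge n_{\min}$ and $L\eta n\le n_{\max}$. With probability at least $1-\delta$, the following hold together.

1. We have $|\hat a-1/s|\le b$.
2. If $\eta\ge((1+\xi)\kappa)^{\bar d/\bar\gamma}$, then
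$$\frac{s}{1+\gamma}\le\hat d\le(1+\gamma)s.$$
3. If $t$ is taken as large as allowed at each of the two sizes, the total number of samples is at most
$$72\log(1/\epsilon)\,\frac{\eta n}{\log(\eta n)}+2\epsilon^{-9}\ell^2.$$

*Proof.* Apply Proposition 3.1 with $\zeta=\xi/10$ at both sizes $k\in\{n,\eta n\}$. The total failure probability is at most $14e^{-\ell}=\delta$.

The sizes $\lfloor(1+2\zeta)k\rfloor$ and $Lk$ lie in the window. Since $1\le s\le\bar d$,
$$q_{(1+2\zeta)k}\ge(1-2\zeta)C_1k^{-1/s},\qquad v_{Lk}\le\kappa L^{-1/s}C_1k^{-1/s}\le\zeta C_1k^{-1/s}.$$
As $(1-2\zeta)^2-\zeta\ge1-\xi/2\ge(1+\xi)^{-1}$, we obtain
$$\frac{C_1}{1+\xi}\le k^{1/s}\,\widehat V_k\le\kappa C_1.$$
Taking logarithms proves the first claim.

For the second, let $\underline a=(\hat a-b)\vee\bar d^{-1}$. The condition on $\eta$ gives $b\le\bar\gamma/\bar d\le\bar\gamma\underline a$. Hence
$$\underline a\le1/s\le\underline a+2b\le(1+\gamma)^2\underline a,$$
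which is the claim.

For the third, consider one size $k$.

- If $k<\epsilon^{-6}\ell$, the direct version uses at most $52\epsilon^{-8}\ell^2\le\epsilon^{-9}\ell^2$ points.
- If $\epsilon^{-6}\ell\le k\le\ell^2$, at most $3\ell^2$ points are used.
- Otherwise $t=\frac{\log(k/\ell)}{6\log(1/\epsilon)}\ge\frac{\log k}{12\log(1/\epsilon)}$, so $3k/t\le36\log(1/\epsilon)\,k/\log k$.

The function $k/\log k$ is increasing in the last range, and adding the two sizes finishes the proof. ∎

**Comparison to the literature.** The table compares Theorem 4.2 with the main theorem of Genans and Wintenberger (their Theorem 4.2). We take $\bar d=s$ and $\kappa=C_2/C_1$. The $O(\cdot)$ is for fixed $\kappa,\bar d,\xi,\delta$.

| | Genans and Wintenberger | This paper |
|---|---|---|
| Scale ratio $\eta$ | $((1+\xi)\kappa)^{2s/\gamma}$ | $((1+\xi)\kappa)^{s/(\gamma+\gamma^2/2)}$ |
| Samples | more than $\eta n$ | $O(\eta n/\log(\eta n))$ |
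| Base size $n$ | also above a diameter-dependent threshold | any $n\ge n_{\min}$ |
| Measure | bounded, Euclidean, $s>2$ | any Polish metric space, $s\ge1$ |
| Window needed | up to $\eta n$ | up to $L\eta n$ |

An uneven split of the error in their proof would also bring their exponent close to $s/\gamma$. It would neither remove the diameter nor reduce the sample size below $\eta n$.

Their theorem uses at least of order $(\mathrm{Diam}(\rho)/C_1)^2(\eta n)^{2/s}$ test points. If we take $t=1$, we use $\lceil25\epsilon^{-2}\ell\rceil$ test points whatever $n$ and $\eta$ are. The number of distance evaluations is then linear in $\eta n$. Larger $t$ saves samples at the cost of more computation.

Our result has two costs: the margin $L$ and the additive term $2\epsilon^{-9}\ell^2$. Both are exponential in $\bar d$, but neither depends on $n$ or $\gamma$. Because our $\eta$ is smaller, our window requirement is the weaker one for all sufficiently small $\gamma$.

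**Remark 4.3.** The direct version is valid at every size and satisfies $\widehat V_n\le v_n$ (Appendix A). With it, the first two claims of Theorem 4.2 hold when $w_n$ is replaced by $v_n$ in Assumption 4.1, using $O(\epsilon^{-2}\ell\,\eta n)$ samples. This weaker assumption is the relevant one for curves and surfaces, where $w_n$ decays more slowly than $q_n$.

## 5. Optimality: A Minimax Lower Bound

Let $\mathbb H$ be the separable infinite-dimensional Hilbert space, and fix $\kappa,\bar d,\gamma,n_{\min},n_{\max}$. Consider all pairs $(\rho,s)$, with $\rho$ on $\mathbb H$ and $1\le s\le\bar d$, that satisfy Assumption 4.1 for some $C_1,C_2$. Let $m^*$ be the least $m\ge1$ such that some estimator, possibly randomized, based on $m$ samples satisfies
$$\mathbb P\Big(\frac s{1+\gamma}\le\hat d\le(1+\gamma)s\Big)\ge\frac34$$
for every such pair. Define
$$M_-=n_{\min}\big(e^{-25}\kappa^{\bar d}\big)^{1/\bar\gamma},\qquad M_+=n_{\min}\big(e\,\kappa^{\bar d}\big)^{1/\bar\gamma}.$$

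**Theorem 5.1.** Let $0<\gamma\le1$, $\bar d>4(1+\gamma)^2$ and $\kappa^{\bar d}\ge e^{25}$. For every $n_{\max}\in[n_{\min},\infty]$,
$$m^*\gtrsim\frac{M_-}{\bar d\,\log(eM_-)}.$$

The proof is in Appendix B and has two parts. First, two power laws with incompatible exponents can both fit the same error curve up to size $M_-$. Second, the geometry beyond that size must be hidden from about $M_-/\log M_-$ samples.

For the second part we use moment matching with Chebyshev polynomials, following Wu and Yang (2019). Matching at a single scale is not enough here, because close pairs of sample points reveal much finer scales and the power laws must continue to infinity. We therefore match moments at every node of a binary tree, and show that the corrections have a small total weight.

**Corollary 5.2.** Under the conditions of Theorem 5.1, suppose that $n_{\max}\ge4(10\kappa\bar d)^{\bar d}M_+$. Then, for a universal constant $C$,
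$$\frac{M_-}{\bar d\,\log(eM_-)}\ \lesssim\ m^*\ \lesssim\ \bar d\log(\kappa\bar d)\,\frac{M_+}{\log M_+}+(\kappa\bar d)^{C\bar d}.$$

*Proof.* Apply Theorem 4.2 with $\xi=1/\bar d$, $\delta=1/4$, $n=n_{\min}$ and $\eta n=\lceil M_+\rceil$. We have $(1+\xi)^{\bar d}\le e$ and $\log(1/\epsilon)\lesssim\bar d\log(\kappa\bar d)$. To obtain a fixed sample size, stop the procedure if it requests more points than the third claim allows. ∎

Take $n_{\max}=\infty$ and vary one parameter at a time.

- As $n_{\min}\to\infty$, we have $m^*=\Theta(n_{\min}/\log n_{\min})$.
- As $\gamma\to0$, every limit point of $\gamma\log m^*$ lies in $[\bar d\log\kappa-25,\ \bar d\log\kappa+1]$. The earlier theorem gives the upper bound $2\bar d\log\kappa$.

**Remark 5.3 (The original Euclidean model).** The lower bound persists under the exact assumption of Genans and Wintenberger, with a constant loss in $\kappa$. For finite $n_{\max}$, Theorem 5.1 holds in $\mathbb R^D$ for large $D$, with $\kappa/2$ in place of $\kappa$ in its hypothesis and in $M_-$. For any $n_{\max}$, it holds in $\mathbb R^{\lceil3\bar d\rceil}$ with $\kappa/171$ in place of $\kappa$. Both statements are proved in Appendix C.

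## 6. Conclusion and Future Work

In the window model, the slack $\kappa$ determines the largest support size $M$ that has to be examined, and about $M/\log M$ samples are necessary and sufficient to examine it. Our two bounds still differ in the universal constant multiplying $\kappa^{\bar d}$, in a polynomial prefactor, and in the additive term. The numerical constants were chosen to keep the proofs short and are too conservative for direct use. Closing these gaps and calibrating $\epsilon$ and $t$ in practice remain open.

## A. Proof of Proposition 3.1: Control of the Extrapolated Error

### A.1 Two Lemmas

The first lemma is a standard uniform deviation bound.

**Lemma A.1.** Let $f_1,\dots,f_N:[0,\infty)\to[0,1]$ be independent random functions that are nonincreasing and right-continuous. For $\ell\ge1$, with probability at least $1-e^{-\ell}$,
$$\sup_r\Big|\frac1N\sum_i\big(f_i(r)-\mathbb Ef_i(r)\big)\Big|\le5\sqrt{\ell/N}.$$

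*Proof.* Take independent random signs $\sigma_i$ and independent uniform variables $u_i$ on $[0,1]$. By symmetrization and Jensen's inequality, the expected supremum is at most
$$\frac2N\,\mathbb E\sup_r\Big|\sum_i\sigma_i\mathbf 1\{u_i<f_i(r)\}\Big|.$$
The sets $\{i:u_i<f_i(r)\}$ are nested in $r$. Given the $f_i$ and $u_i$, the inner supremum is therefore at most the maximal absolute value of a simple random walk of length $N$. By Doob's inequality, this has mean at most $2\sqrt N$. So the expected supremum is at most $4/\sqrt N$. The bounded differences inequality adds $\sqrt{\ell/(2N)}$. ∎

The second lemma removes the diameter. Its second round of sampling is in the spirit of Indyk (1999).

**Lemma A.2.** Let $n,L,\zeta,\epsilon$ be as in Proposition 3.1. Fix a possibly empty set $S_0\subset\operatorname{Supp}\rho$ with $|S_0|\le\zeta n$. Let $F_-(r)=\mathbb P(c(X,S_0\cup S)>r)$, with $X$ and $S$ as in Section 2.1. Then
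$$\int_0^\infty(F_-(r)-12\epsilon)_+\,dr\ge(1-2\zeta)\,q_{(1+2\zeta)n}-v_{Ln}.$$

*Proof.* Let $\theta=\zeta^2/L$ and $R=\min\{r\ge0:F_-(r)\le\theta\}$. Write $\tilde S=S_0\cup S$. For $r<R$ we have $12\epsilon\le\zeta\theta\le\zeta F_-(r)$. Hence the integral is at least
$$(1-\zeta)\int_0^RF_-(r)\,dr=(1-\zeta)\,\mathbb E[c(X,\tilde S)\wedge R].$$

Draw an independent sample $S'$ of size $Ln$, and let $S''=\{y\in S':c(y,\tilde S)>R\}$. Then $\mathbb E|S''|\le Ln\theta=\zeta^2n$. By Markov's inequality, $|\tilde S\cup S''|\le(1+2\zeta)n$ with probability at least $1-\zeta$.

For every $x$,
$$c(x,\tilde S\cup S'')\le\big(c(x,\tilde S)\wedge R\big)+c(x,S').$$
This is clear if $c(x,\tilde S)\le R$. Otherwise it holds because the nearest neighbor of $x$ in $S'$ either belongs to $S''$ or lies within $R$ of $\tilde S$. Integrating in $x$ and taking expectations gives
$$(1-\zeta)\,q_{(1+2\zeta)n}\le\mathbb E[c(X,\tilde S)\wedge R]+v_{Ln}.$$
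Multiplying by $1-\zeta$ proves the lemma. ∎

### A.2 Proof of the Proposition

**The direct version.** Take $S_0=\emptyset$, so that $\int F_-=v_n$. By Lemma A.1, $\sup_r|\widehat F(r)-F_-(r)|\le\epsilon$ with probability at least $1-e^{-\ell}$. On this event $\widehat V_n\le v_n\le w_n$, and Lemma A.2 gives the lower bound.

We now treat the extrapolated version. We will discard seven events, each of probability at most $e^{-\ell}$.

**Number of samples.** Since $\epsilon\le1/100$ and $t\ge1$,
$$N+m_0\le52\,\epsilon^{-2t-2}\ell\le\epsilon^{-5t}\ell\le\epsilon^tn\le(\zeta n)\wedge(n/t).$$
In particular $n/t\ge N\ge25\ell$. The counting sample has more than $2n/t$ points with probability at most $e^{-n/(3t)}\le e^{-\ell}$. Outside this first event, at most $3n/t$ points are drawn.

**Concentration of the counts.** Condition on $S_0$ and the test points, and define
$$F(r)=\frac1N\sum_i\mathbf 1\{r<T_i\}\big(1-\rho(A_i(r))\big)^n.$$
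The cells $B_i\setminus U_{i-1}$ are disjoint. The processes $Z_i$ are therefore independent, and $Z_i(r)\sim\mathrm{Poi}(n\rho(A_i(r))/t)$. For $p\in[0,1]$ we have
$$0\le e^{-np}-(1-p)^n\le np^2e^{-np}\le1/n\le\epsilon.$$
By Lemma 2.1, the conditional mean of $\widehat F(r)$ is thus within $2\epsilon$ of $F(r)$.

Write $h=h^+-h^-$, where $h^\pm(j)=\sum_{k\ge j}\big(\pm(h(k)-h(k+1))\big)_+$. Both functions are nonnegative, nonincreasing, and bounded by $\sum_j|h(j)|\le\epsilon^{1-t}$. For each sign, apply Lemma A.1 to the functions $\epsilon^{t-1}\mathbf 1\{r<T_i\}h^\pm(Z_i(r))$. Since $5\epsilon^{1-t}\sqrt{\ell/N}\le\epsilon$, outside two more events we have
$$\sup_r|\widehat F(r)-F(r)|\le4\epsilon.\tag{1}$$

**Lower bound on $F$.** Because $A_i(r)\subset B(X_i,r)$,
$$F(r)\ge\frac1N\sum_i\mathbf 1\{r<c(X_i,S_0)\}\big(1-\rho(B(X_i,r))\big)^n.$$
Given $S_0$, the summands are i.i.d. nonincreasing functions whose mean is the function $F_-$ of Lemma A.2. By Lemma A.1, outside a fourth event,
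$$F(r)\ge F_-(r)-\epsilon\qquad\text{for all }r.\tag{2}$$

**The deleted region has small mass.** We use a sample compression argument (Littlestone and Warmuth, 1986). Condition on the test points. For a set $I$ of $N$ pilot indices, let $U^I$ be the set $U_N$ built from those pilot points alone.

If $I$ contains the index of a nearest pilot point of every $X_i$, then $U^I=U_N$, and this set contains no pilot point. For a fixed $I$, the probability that $\rho(U^I)>\epsilon$ while all the other pilot points miss $U^I$ is at most $e^{-\epsilon(m_0-N)}$. Hence
$$\mathbb P(\rho(U_N)>\epsilon)\le\binom{m_0}Ne^{-\epsilon(m_0-N)}\le\exp\Big(N\Big[\log\frac{2e}{\epsilon^2}-\frac1\epsilon+\epsilon\Big]\Big)\le e^{-N}\le e^{-\ell}.$$
We discard this fifth event.

**Upper bound on $F$ through an optimal plan.** Let $S=(Y_1,\dots,Y_n)$ be an auxiliary sample, used only in the analysis. Optimal plans can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). We can therefore construct a point $X$ and an index $\iota$ such that, given $S$, the pair $(X,Y_\iota)$ is an optimal coupling of $\rho$ and $\hat\rho_n$.

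Then $X$ is independent of $S$, the point $Y_\iota$ has law $\mathbb E\hat\rho_n=\rho$, and the function $F_+(r)=\mathbb P(c(X,Y_\iota)>r)$ has integral $w_n$.

Let the probability vector $(\pi_j(x,S))_{j\le n}$ be the conditional law of $\iota$ given $X=x$ and $S$. Set
$$Q(x,A)=\mathbb E\sum_j\pi_j(x,S)\mathbf 1\{Y_j\in A\}.$$
By independence, $Q(x,\cdot)$ is the conditional law of $Y_\iota$ given $X=x$. For every $x$ and every Borel set $A$,
$$Q(x,A)\le1-(1-\rho(A))^n,\qquad\int Q(x,A)\,d\rho(x)=\rho(A).\tag{3}$$
The inequality holds because the sum defining $Q$ is at most one and vanishes when $S$ misses $A$.

For $r<T_i$ we have $A_i(r)=B(X_i,r)\setminus U_{i-1}$. The inequality in (3) therefore gives
$$F(r)\le\frac1N\sum_iQ\big(X_i,\mathcal X\setminus B(X_i,r)\big)+\frac1N\sum_iQ(X_i,U_{i-1}).$$
By Lemma A.1, outside a sixth event, the first average is at most $F_+(r)+\epsilon$ for all $r$.

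By the identity in (3), the variable $Q(X_i,U_{i-1})\in[0,1]$ has conditional mean $\rho(U_{i-1})$ given $S_0,X_1,\dots,X_{i-1}$. By the Azuma–Hoeffding inequality, the second average is at most $\rho(U_N)+\epsilon$ outside a seventh event, of probability at most $e^{-2N\epsilon^2}\le e^{-\ell}$. Consequently,
$$F(r)\le F_+(r)+3\epsilon\qquad\text{for all }r.\tag{4}$$

**Conclusion.** Together, (1), (2) and (4) give
$$F_--12\epsilon\le\widehat F-7\epsilon\le F_+.$$
Take positive parts and integrate. The right side gives $\widehat V_n\le w_n$. The left side is bounded by Lemma A.2, which applies because $m_0\le\zeta n$. ∎

## B. Proof of Theorem 5.1: Moment Matching at Every Scale

### B.1 Two Error Profiles on a Binary Tree

**Parameters.** Let $a_0=1/\bar d$. Choose $a_1>(1+\gamma)^2a_0$ such that
$$a_1\le\tfrac14\wedge5a_0,\qquad2^{9a_1}(M_-/n_{\min})^{(a_1-a_0)/2}<\kappa.\tag{5}$$
This is possible by continuity. Indeed, at $a_1=(1+\gamma)^2a_0$ the first condition is strict, and the left side of the second is at most $(2^{36}e^{-25})^{a_0}\kappa<\kappa$.

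Let $M=2^J\in(M_-/2,M_-]$ with $J\ge0$ an integer, and let $\bar a=(a_0+a_1)/2$. For $i\in\{0,1\}$ define
$$\phi_i(x)=\begin{cases}x^{-\bar a},&0<x\le M,\\ M^{-\bar a}(x/M)^{-a_i},&x\ge M.\end{cases}$$
Let $\psi_i$ be the inverse of $\phi_i$. The logarithmic slopes of $\phi_i$ lie in $[-a_1,-a_0]$, so
$$\psi_i(u\phi_i(x))\ge xu^{-1/a_1}\quad(u\le1),\qquad\psi_i(u\phi_i(x))\le xu^{-1/a_1}\quad(u\ge1).\tag{6}$$

**The space.** On $\Omega=\{0,1\}^{\mathbb N}$, set $c(x,y)=r_k:=\phi_0(2^k)$ when the longest common prefix of $x\ne y$ has length $k$. This is an ultrametric of diameter one. Its closed balls of radius $r$ are the cylinders of depth $\#\{k\ge0:r_k>r\}$.

Take orthonormal vectors $\mathbf e_u$ indexed by finite words. The map
$$x\mapsto\sum_{k\ge1}\sqrt{(r_{k-1}^2-r_k^2)/2}\ \mathbf e_{x_1\cdots x_k}\tag{7}$$
embeds $\Omega$ isometrically in $\mathbb H$. It therefore suffices to work on $\Omega$.

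**Regular and reference measures.** We view finite words as the nodes of a binary tree and let a unit mass flow down from the root. A node either *splits* its mass equally between its children or *passes* all of it to one child. Let
$$\mathcal K=\{\lfloor ja_1/a_0\rfloor:j\ge0\}.$$
The *regular measure of type 0* is the uniform measure $\lambda$, for which all nodes split. In a *regular measure of type 1*, the nodes whose depth is in $\mathcal K$ split and all others pass.

The $M$ cylinders of depth $J$ are called *blocks*. We identify each block with $\Omega$ by deleting the prefix. A *reference measure of type $i$* places on each block a regular measure of type $i$, multiplied by $1/M$.

Let $k_0<k_1<\cdots$ be the depths at which such a reference measure splits. Then $\phi_i(2^j)\le r_{k_j}\le2^{a_0}\phi_i(2^j)\le\phi_i(2^{j-1})$. The measure gives equal mass to $\mathcal N_i(r)=2^{\#\{j:\,r_{k_j}>r\}}$ balls of radius $r$, and so
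$$\psi_i(r)\le\mathcal N_i(r)\le4\psi_i(r),\qquad0<r\le1.\tag{8}$$

**Lemma B.1.** Let $\rho$ be a probability measure on $\Omega$ within total variation distance $a_1$ of a reference measure of type $i$. Suppose that $\rho$ charges at most $8\psi_i(r)$ balls of radius $r$, for every $r\in(0,1]$. Then $\rho$ satisfies Assumption 4.1 on $[n_{\min},\infty)$, with $s=1/a_i$ and $C_2<\kappa C_1$.

*Proof.* Let $A\subset\Omega$ have at most $n$ points. By (8), for $r\le1$,
$$\rho\{x:c(x,A)>r\}\ge1-n/\psi_i(r)-a_1.$$
Integrating over $0<r<\phi_i(n)$ and using (6) gives
$$q_n\ge\Big(\frac1{1+a_1}-a_1\Big)\phi_i(n)\ge(1-2a_1)\phi_i(n).$$

Let $\mathrm{TV}_r$ be the total variation distance between $\rho$ and $\hat\rho_n$ on the partition into balls of radius $r$. We use the classical ultrametric bound $W_1(\rho,\hat\rho_n)\le\int_0^1\mathrm{TV}_r\,dr$ (see Kloeckner, 2015). To check it, match as much mass as possible within cylinders of depth $k$, then within those of depth $k-1$, and so on. For $r\ge r_k$, the mass moved farther than $r$ is exactly $\mathrm{TV}_r$. Then let $k\to\infty$.

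By the Cauchy–Schwarz inequality, $\mathbb E\,\mathrm{TV}_r\le1\wedge\sqrt{2\psi_i(r)/n}$. Applying (6) at $x=n/2$, we get
$$w_n\le\phi_i(n/2)\Big(1+\int_1^\infty u^{-1/(2a_1)}du\Big)\le\frac{2^{a_1}}{1-2a_1}\,\phi_i(n).$$

The function $n^{a_i}\phi_i(n)=(n\wedge M)^{a_i-\bar a}$ varies by a factor at most $(M_-/n_{\min})^{(a_1-a_0)/2}$ over $n\ge n_{\min}$. Also $(1-2a_1)^{-1}\le2^{4a_1}$, because $a_1\le1/4$. So we can take $C_2/C_1$ at most $2^{9a_1}(M_-/n_{\min})^{(a_1-a_0)/2}$, which is less than $\kappa$ by (5). ∎

### B.2 Two Priors with Equal Moments

**Lemma B.2.** Let $K\ge2$ be an integer and let $y_*\ge1$. There are two distributions $\Pi_0,\Pi_1$ for a random finite measure $\mu$ on $\Omega$, labeled either regular or exceptional, with the following properties.

1. We have $1\le|\mu|\le2y_*K^2$, and $\mathbb E_{\Pi_0}\mu^{\otimes k}=\mathbb E_{\Pi_1}\mu^{\otimes k}$ for all $k\le K$.
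2. Under $\Pi_i$, a measure labeled regular is a regular measure of type $i$.
3. We have $\mathbb E_{\Pi_i}[\,|\mu|\,\mathbf 1\{\text{exceptional}\}]\le8/y_*$.
4. At every depth, an exceptional measure charges at most $G$ times as many cylinders as a regular measure of type 1. The random factor $G$ satisfies $\mathbb E_{\Pi_i}[G\,\mathbf 1\{\text{exceptional}\}]\le47/y_*^2$.

*Proof.* **Changing one node at a time.** Attach an independent fair coin to each node. When the node passes its mass, the coin selects the child.

List the nodes whose depth is not in $\mathcal K$ as $u_1,u_2,\dots$, in order of nondecreasing depth. Let $\mu_p$ be the random measure whose splitting nodes are $u_1,\dots,u_p$ and those with depth in $\mathcal K$. Then $\mu_0$ is regular of type 1. On any fixed cylinder, $\mu_p$ agrees with $\lambda$ for all large $p$.

All strict ancestors of $u_p$ split in both $\mu_{p-1}$ and $\mu_p$. The cylinder of $u_p$ therefore has the deterministic mass $z_p=2^{-\mathrm{depth}(u_p)}$ in both, and we can write
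$$\mu_{p-1}=\alpha_p+z_p\beta_p^-,\qquad\mu_p=\alpha_p+z_p\beta_p^+.$$
Here $\alpha_p$ is the common restriction to the complement of that cylinder, and $\beta_p^\pm$ are probability measures on the cylinder.

The pair $(\beta_p^-,\beta_p^+)$ is independent of $\alpha_p$, because they depend on different coins. Both $\mathbb E\beta_p^-$ and $\mathbb E\beta_p^+$ are uniform on the cylinder. Hence, for $k\le K$, the measure-valued polynomial
$$\Delta_{p,k}(y)=\mathbb E(\alpha_p+y\beta_p^+)^{\otimes k}-\mathbb E(\alpha_p+y\beta_p^-)^{\otimes k}$$
has no constant term and no linear term. On products of cylinders, telescoping gives
$$\lambda^{\otimes k}-\mathbb E\mu_0^{\otimes k}=\sum_{p\ge1}\Delta_{p,k}(z_p).\tag{9}$$
Since $0\in\mathcal K$, we also have $\sum_pz_p^2\le\sum_{j\ge1}2^j4^{-j}=1$.

**Interpolating from heavy cylinders.** Let $y_0,\dots,y_K$ be the extremal points of the Chebyshev polynomial $T_K$, mapped affinely to $[y_*,y_*(1+K^2)]$. Let $P_0,\dots,P_K$ be the associated Lagrange polynomials.

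For $0\le z<y_*$, the values $P_l(z)$ alternate in sign, as do the values $\pm1$ of $T_K$ at its extremal points. Therefore
$$\sum_l|P_l(z)|=T_K\Big(1+\frac{2(y_*-z)}{y_*K^2}\Big)\le T_K(\cosh(2/K))=\cosh2<4.$$
Set $\tau_{p,l}=P_l(z_p)\,z_p^2/y_l^2$. Interpolating the polynomial $\Delta_{p,k}(y)/y^2$ gives
$$\Delta_{p,k}(z_p)=\sum_l\tau_{p,l}\,\Delta_{p,k}(y_l),\qquad\sum_l|\tau_{p,l}|\,y_l^2\le4z_p^2.\tag{10}$$

**The priors.** Let $\sigma=\sigma(p,l)\in\{+,-\}$ be the sign of $\tau_{p,l}$, and define
$$\Theta_1=\sum_{p,l}|\tau_{p,l}|\,\mathrm{Law}(\alpha_p+y_l\beta_p^{\sigma}),\qquad\Theta_0=\sum_{p,l}|\tau_{p,l}|\,\mathrm{Law}(\alpha_p+y_l\beta_p^{-\sigma}).$$
These have the same total weight $\vartheta\le4/y_*^2$. Set
$$\Pi_0=\frac{\delta_\lambda+\Theta_0}{1+\vartheta},\qquad\Pi_1=\frac{\mathrm{Law}(\mu_0)+\Theta_1}{1+\vartheta},$$
and label the draws from $\Theta_0$ and $\Theta_1$ as exceptional. Property 2 holds by construction.

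An exceptional measure has mass $1-z_p+y_l\in[1,2y_*K^2]$, so the series defining the moments converge absolutely. By (9) and (10),
$$\lambda^{\otimes k}-\mathbb E\mu_0^{\otimes k}=\int\mu^{\otimes k}\,d(\Theta_1-\Theta_0)$$
on products of cylinders, and hence as measures. This proves property 1.

The same mass is at most $2y_l\le2y_l^2/y_*$. Summing with (10) proves property 3.

For property 4, let $j$ be the depth of $u_p$. In the corresponding exceptional measure, a node can have two charged children only if its depth is in $\mathcal K\cup[0,j]$. At least $(j+1)a_0/a_1\ge(j+1)/5$ of the integers $0,\dots,j$ belong to $\mathcal K$. We may thus take $G=2^{4(j+1)/5}$. By (10),
$$\mathbb E_{\Pi_i}[G\,\mathbf 1\{\text{exceptional}\}]\le\frac4{y_*^2}\sum_{j\ge1}2^{-j}\,2^{4(j+1)/5}<\frac{47}{y_*^2}.\qquad∎$$

### B.3 Reduction to a Test

Take $K=J+7$ and $y_*=200\bar d$. Under hypothesis $i$, place independent draws $\mu^{(1)},\dots,\mu^{(M)}$ from $\Pi_i$ on the $M$ blocks. Let $\rho$ be their sum divided by the total mass $Z\ge M$.

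**The random measure belongs to the model.** By Markov's inequality and Lemma B.2, with probability at least $0.95$,
$$\frac1M\sum_{j\text{ exceptional}}|\mu^{(j)}|\le a_0\qquad\text{and}\qquad\frac1M\sum_{j\text{ exceptional}}G^{(j)}\le1.\tag{11}$$
Assume (11). Form a reference measure $\bar\rho$ of type $i$ by keeping the regular blocks and replacing the exceptional ones by regular ones. Since $Z\ge M$, we have $\rho\le\bar\rho$ on the regular blocks. So $\mathrm{TV}(\rho,\bar\rho)$ is at most the $\rho$-mass of the exceptional blocks, which is at most $a_0$.

Under hypothesis 0, $\rho$ charges at most $\mathcal N_0(r)$ balls of radius $r$, since there are no others. Under hypothesis 1, it charges at most $2\mathcal N_1(r)$, by the second part of (11). By (8) and Lemma B.1, $\rho$ satisfies Assumption 4.1 with $s=1/a_i\in[4,\bar d]$.

**The observations are nearly indistinguishable.** Let $\omega=1/(22y_*K)$, and observe on each block a Poisson process with intensity $\omega\mu^{(j)}$. List the points of one block in random order. Under hypothesis $i$, the restriction of the law of this list to $\Omega^k$ is
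$$\frac1{k!}\,\mathbb E_{\Pi_i}\big[e^{-\omega|\mu|}(\omega\mu)^{\otimes k}\big]=\sum_{l\ge0}\frac{(-1)^l\omega^{k+l}}{k!\,l!}\,\mathbb E_{\Pi_i}\big[|\mu|^l\mu^{\otimes k}\big].$$
The last expectation is a marginal of $\mathbb E_{\Pi_i}\mu^{\otimes(k+l)}$. All terms with $k+l\le K$ therefore agree under the two hypotheses. Since $\omega|\mu|\le K/11$, the total variation distance for one block is at most
$$\sum_{j>K}\frac{(2K/11)^j}{j!}\le\sum_{j>K}\Big(\frac{2e}{11}\Big)^j\le2^{-K}.$$
The blocks are independent, so the distance for the whole observation is at most $M2^{-K}=1/128$. The two error probabilities of any test thus sum to at least $127/128$.

**Conclusion.** Suppose that an estimator with $1\le m\le\omega M/100$ samples meets the definition of $m^*$. Given the blocks, all the observed points in random order form an i.i.d. sample from $\rho$ of size $\mathrm{Poi}(\omega Z)$. Since $\omega Z\ge100m$, Chebyshev's inequality shows that there are fewer than $m$ points with probability at most $0.011$.

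Run the estimator on the first $m$ points, and choose hypothesis 0 if $\hat d\ge\bar d/(1+\gamma)$. Because $(1+\gamma)/a_1<\bar d/(1+\gamma)$, a successful estimate selects the correct hypothesis. Each error probability is then at most $0.25+0.05+0.011$, so their sum is below $0.63$. This is a contradiction. Hence
$$m^*>\frac{\omega M}{100}=\frac{M}{440000\,\bar d\,(J+7)}\gtrsim\frac{M_-}{\bar d\,\log(eM_-)}.\qquad∎$$

## C. Proof of Remark 5.3: Euclidean Versions

We push the measures of Appendix B forward by a fixed map into $\mathbb R^D$. This cannot increase the total variation distance between the observations, so only the assumption has to be checked.

Allowing atoms outside the compact support lowers $q_n$ by a factor of at most two, since each atom can be moved to its nearest support point.

**A finite window.** Truncate the sum (7) at a large depth. The image is finite-dimensional, and all points move by a uniformly small amount. The errors $q_n$ and $w_n$ therefore change by an arbitrarily small amount, uniformly in $\rho$. On a finite window, the strict inequality in (5) absorbs this change. Running the construction with $\kappa/2$ proves the first statement.

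**Ambient dimension $D=\lceil3\bar d\rceil$.** For $g\ge0$, let $I_g=\{k\ge0:8^{-g-1}<r_k\le8^{-g}\}$. Since $r_{k+1}/r_k\le2^{-a_0}$, we have $|I_g|\le D$.

By a volume comparison, the unit ball of $\mathbb R^D$ contains $2^D$ points at mutual distances at least $1/2$. Let $\chi_g$ map $\{0,1\}^{I_g}$ injectively into these points, and set
$$\Phi(x)=\sum_{g\ge0}8^{-g}\,\chi_g\big((x_{k+1})_{k\in I_g}\big).$$
If the longest common prefix of $x$ and $y$ has length in $I_g$, then $8^g\|\Phi(x)-\Phi(y)\|$ lies between $\frac12-\frac27$ and $\frac{16}7$. Hence
$$\tfrac3{14}\,c(x,y)\le\|\Phi(x)-\Phi(y)\|\le\tfrac{128}7\,c(x,y).$$
Including the factor two above, the ratio $C_2/C_1$ grows by at most $512/3<171$. Running the construction with $\kappa/171$ proves the second statement. ∎
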